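\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Mag}{mag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Int}{int}
\newcommand{\K}{\mathbb{K}}
\newcommand{\iv}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Krawczyk-Type Enclosure Theorem for the Interval Generalized Sylvester Matrix Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the test of Dehghani-Madiseh and Hlad\'{\i}k for enclosing the united solution set of $\iv{A}X\iv{B}+\iv{C}X\iv{D}=\iv{F}$. It applies when, after a change of bases, the coefficients have diagonal midpoints and the midpoint equation is nonsingular. We give a short self-contained proof that passing the test implies unique solvability and an enclosure, for real and complex data. The proof uses one triangle inequality estimate and the classical largest-entry argument for diagonal dominance. It needs no Kronecker products, fixed point theorem, spectral radius or limit process. The original proof takes the trial interval matrix to be symmetric about zero. We show that the original formula can give a false enclosure without this convention, and that replacing a radius by a magnitude makes it valid for every trial matrix.
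\end{abstract}

\begin{quote}\textbf{Keywords:}
Interval arithmetic; Generalized Sylvester matrix equation; Krawczyk operator; Diagonal dominance.
\end{quote}

\section{Introduction}\label{sec:intro}

Consider the linear implicit differential equation $P\dot{x}+Gx=f(t)$. One step of length $h$ of an implicit Runge--Kutta method with coefficient matrix $\Theta$ leads to $PX+hGX\Theta^{\top}=F$, where the columns of $X$ are the stage derivatives; cf.\ \cite{Ept1980}. This is an instance of the generalized Sylvester matrix equation
\begin{equation}\label{eq:point}
AXB+CXD=F,
\end{equation}
with $A,C$ of size $m\times m$, $B,D$ of size $n\times n$, and $F,X$ of size $m\times n$. When the data are known only within tolerances, one has to deal with the family of equations
\begin{equation}\label{eq:interval}
\iv{A}X\iv{B}+\iv{C}X\iv{D}=\iv{F},
\end{equation}
whose coefficients are interval matrices.

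Several authors have studied enclosures for such problems. Seif et al.\ \cite{Sei1994} treated the interval Sylvester equation. Frommer and Hashemi \cite{FroHas2009,FroHas2012} combined the Krawczyk operator \cite{Kra1969} with diagonalization to verify matrix square roots and solutions of Sylvester equations. Hashemi and Dehghan \cite{HasDeh2012} developed a method of this kind for the interval Lyapunov equation, and Miyajima \cite{Miy2014} gave fast enclosures for (\ref{eq:point}). Dehghani-Madiseh and Hlad\'{\i}k \cite{DehHla} obtained a test of cost $O(m^3+n^3)$ for (\ref{eq:interval}), and later considered parametric data \cite{DehHla2019}. The correctness of their test is the main result of \cite{DehHla}, Theorem~2.4. (Our references to \cite{DehHla} are to the arXiv version.)

The proof in \cite{DehHla}, which follows \cite{HasDeh2012} in part, has four stages. The equation is rewritten as an interval linear system of order $mn$. The midpoint and radius of its Krawczyk operator are computed through Kronecker products and converted back to matrix form. Brouwer's theorem then provides a fixed point. Finally, a line through this point is followed to the boundary to exclude singularity. The general theory of linear systems offers substitutes for the last two stages. One can bound a spectral radius by Perron--Frobenius theory and pass to the limit in an iteration, as in Rump \cite{Rum2010}, or use the inverse of a comparison matrix, as in Neumaier \cite{Neu1990}.

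In this work, we prove the theorem directly from the matrix equation, without any of these tools. A single a priori bound is applied twice: to the homogeneous equation, where it gives unique solvability, and to the given equation, where it gives the enclosure. The only fact quoted is that an injective linear map of a finite-dimensional space into itself is surjective.

The ingredients are classical. The a priori bound comes from the largest-entry argument behind the L\'evy--Desplanques theorem \cite{Tau1949} and the bounds of Varah \cite{Var1975} and Varga \cite{Varga1976}. The splitting of a product that we use also appears in \cite[Proposition~2.1]{DehHla}. Our contribution is to observe that these two steps already make up the whole proof, and to settle the role of a symmetry convention in the statement.

\subsubsection*{Notation.}
The field $\K$ is $\mathbb{R}$ or $\mathbb{C}$. Moduli and inequalities of matrices are entrywise, and $Y<Z$ means strict inequality in every entry. Entrywise multiplication and division are written $\circ$ and $./$. An interval matrix is a set
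\[
\iv{X}=\langle X^{c},X^{\Delta}\rangle=\{X: |X-X^{c}|\le X^{\Delta}\},
\]
with magnitude $\Mag(\iv{X})=|X^{c}|+X^{\Delta}$ and interior $\Int(\iv{X})$. It is \emph{symmetric} if $X^{c}=0$. Addition acts on midpoints and radii separately. Of the other interval operations we require only that they enclose all pointwise results.

Section~\ref{sec:main} contains the theorem and its proof, followed by two complements that the proof does not depend on. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{A direct approach for enclosing the united solution set}\label{sec:main}

\subsection{The united solution set}

\begin{definition}
The united solution set $\Xi$ of (\ref{eq:interval}) consists of the matrices $X\in\K^{m\times n}$ that satisfy (\ref{eq:point}) for at least one choice of $A\in\iv{A}$, $B\in\iv{B}$, $C\in\iv{C}$, $D\in\iv{D}$ and $F\in\iv{F}$. We call such a choice a \emph{realization}.
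\end{definition}

\subsection{The modified Krawczyk test}\label{sec:test}

\subsubsection*{Preconditioning.}
Let $U\in\K^{m\times m}$ and $V\in\K^{n\times n}$ be invertible. For a realization, write
\[
A_p=U^{-1}AU,\quad B_p=V^{-1}BV,\quad C_p=U^{-1}CU,\quad D_p=V^{-1}DV,\quad F_p=U^{-1}FV.
\]
Let $\iv{A}_p,\iv{B}_p,\iv{C}_p,\iv{D}_p,\iv{F}_p$ be interval matrices containing these five matrices for all realizations.

\subsubsection*{Diagonal midpoint assumption.}
As in \cite{DehHla}, we suppose that
\begin{equation}\label{eq:diag}
\begin{gathered}
A_p^{c}=\Diag(a),\quad B_p^{c}=\Diag(b),\quad C_p^{c}=\Diag(c),\quad D_p^{c}=\Diag(d),\\
\text{and } S=ab^{\top}+cd^{\top}\text{ has no zero entry.}
\end{gathered}
\end{equation}
The midpoints can be taken diagonal when $U$ diagonalizes $A^c,C^c$ and $V$ diagonalizes $B^c,D^c$. If the diagonalization is only approximate, the off-diagonal part of each midpoint is absorbed into the radius.

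Given $\tilde{X}\in\K^{m\times n}$ and a nonnegative $m\times n$ matrix $W$, put
\begin{align}
E&=A_p^{\Delta}W|B_p^{c}|+\Mag(\iv{A}_p)WB_p^{\Delta}+C_p^{\Delta}W|D_p^{c}|+\Mag(\iv{C}_p)WD_p^{\Delta},\label{eq:E}\\
\iv{M}&=\big(\iv{F}_p-(\iv{A}_p\tilde{X})\iv{B}_p-(\iv{C}_p\tilde{X})\iv{D}_p\big)./S,\qquad
\iv{N}=\langle 0,\,E./|S|\rangle,\qquad \iv{H}=\iv{M}+\iv{N}.\label{eq:H}
\end{align}
These formulas involve a fixed number of matrix products, so they take $O(m^3+n^3)$ operations.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:diag}). Let $\tilde{X}\in\K^{m\times n}$, let $\iv{X}$ be an $m\times n$ interval matrix, and form $\iv{H}$ with $W=\Mag(\iv{X})$. If $\iv{H}\subseteq\Int(\iv{X})$, then for every realization equation (\ref{eq:point}) has exactly one solution, and
\[
\Xi\subseteq U(\tilde{X}+\iv{H})V^{-1}\subseteq U(\tilde{X}+\iv{X})V^{-1}.
\]
\end{theorem}

\begin{proof}
A point of largest modulus in an interval is not an interior point. So the hypothesis gives
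\begin{equation}\label{eq:gap}
\Mag(\iv{M})+N^{\Delta}=\Mag(\iv{H})<W,
\end{equation}
and in particular $W>0$. Fix a realization and define the linear map
\[
T(Z)=(A_pZB_p+C_pZD_p)./S
\]
of $\K^{m\times n}$ into itself. The substitution $X=U(\tilde{X}+Z)V^{-1}$ turns (\ref{eq:point}) into the equivalent equation $T(Z)=M$, where $M=F_p./S-T(\tilde{X})\in\iv{M}$.

\emph{Step 1: $T$ is close to the identity.} By (\ref{eq:diag}) we have $A_p^cZB_p^c+C_p^cZD_p^c=S\circ Z$, so
\begin{equation}\label{eq:split}
\begin{split}
A_pZB_p+C_pZD_p-S\circ Z={}&(A_p-A_p^c)ZB_p^c+A_pZ(B_p-B_p^c)\\
&+(C_p-C_p^c)ZD_p^c+C_pZ(D_p-D_p^c).
\end{split}
\end{equation}
Taking moduli term by term and dividing by $|S|$ gives, for $t>0$,
\begin{equation}\label{eq:close}
|Z|\le tW\quad\Longrightarrow\quad |T(Z)-Z|\le tN^{\Delta}.
\end{equation}

\emph{Step 2: if $|T(Z)|\le\Mag(\iv{M})$, then $|Z|<W$.} Let $t=\max_{i,j}|Z_{ij}|/W_{ij}$. If $t\ge1$, then (\ref{eq:close}) and (\ref{eq:gap}) yield
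\[
|Z|\le\Mag(\iv{M})+tN^{\Delta}\le t\big(\Mag(\iv{M})+N^{\Delta}\big)<tW,
\]
which is false at an entry attaining the maximum. Hence $t<1$.

\emph{Step 3: conclusion.} By Step 2, the kernel of $T$ is a bounded subspace, so it is $\{0\}$. Thus $T(Z)=M$ has exactly one solution $Z$. By Step 2 again, $|Z|<W$. Now (\ref{eq:close}) with $t=1$ gives $|Z-M|\le N^{\Delta}$, so $Z\in\iv{M}+\iv{N}=\iv{H}\subseteq\iv{X}$.
\end{proof}

\begin{remark}
For symmetric $\iv{X}$, which is the convention adopted in the proof of \cite[Lemma~2.5]{DehHla}, we have $W=X^{\Delta}$. Then $\iv{M}$, $\iv{N}$ and $\iv{H}$ are exactly the matrices of that paper, and Theorem~\ref{thm:main} gives \cite[Theorem~2.4]{DehHla}. That theorem also asserts the nonsingularity of the preconditioner $R=\Diag(\vect(S))^{-1}$, which is immediate from its definition. The enclosure by $\iv{H}$ in place of $\iv{X}$ is a usual feature of Krawczyk operators; see \cite{FroHas2009}.
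\end{remark}

\subsection{Non-symmetric trial matrices}\label{sec:nonsym}

The statement of \cite[Theorem~2.4]{DehHla} uses $W=X^{\Delta}$ and does not repeat the symmetry convention. If it is read as applying to every $\iv{X}$ and $\tilde X$, its enclosure claim is false, as Example~\ref{ex:counter} shows. This is why Theorem~\ref{thm:main} uses the magnitude. The solvability claim holds under that reading too, and so does the enclosure when the residual term $\iv{M}$ is symmetric.

\begin{prop}\label{prop:radius}
Assume (\ref{eq:diag}), form $\iv{H}$ with $W=X^{\Delta}$, and suppose that $\iv{H}\subseteq\Int(\iv{X})$. Then (\ref{eq:point}) has exactly one solution for every realization. If in addition $X^c=0$ or $M^c=0$, then $\Xi\subseteq U(\tilde{X}+\iv{H})V^{-1}\subseteq U(\tilde{X}+\iv{X})V^{-1}$.
\end{prop}

\begin{proof}
The hypothesis means that $|M^c-X^c|+M^{\Delta}+N^{\Delta}<X^{\Delta}$. Put $\iv{X}_0=\langle0,X^{\Delta}\rangle$, whose magnitude is $W$. Then $\iv{N}\subseteq\Int(\iv{X}_0)$. Apply Theorem~\ref{thm:main} to $\iv{X}_0$, with $\iv{F}$, $\iv{F}_p$, $\tilde{X}$ and hence $\iv{M}$ replaced by zero. It shows that each homogeneous equation has only the zero solution, which proves the first claim. If $X^c=0$ or $M^c=0$, then $|M^c|\le|M^c-X^c|$. Hence $\iv{H}\subseteq\Int(\iv{X}_0)$, and Theorem~\ref{thm:main} applied to $\iv{X}_0$ with the original data proves the second claim.
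\end{proof}

Algorithm~1 of \cite{DehHla} chooses $\tilde{X}=F_p^c./S$. In exact midpoint-radius arithmetic this gives $M^c=0$, so that choice is covered. Rounding may destroy this equality, and using $W=\Mag(\iv{X})$ removes the need for it.

\subsection{Block diagonalization and other preconditioners}\label{sec:block}

The theorem is extended in \cite[Section~2.3]{DehHla} to block diagonal midpoints. Our proof carries over, because Steps 2 and 3 do not depend on the form of $T$.

\begin{prop}\label{prop:general}
Drop assumption (\ref{eq:diag}). Let $R$ be any linear map of $\K^{m\times n}$ into itself, let $\tilde{X}$ and $\iv{X}$ be given, and put $W=\Mag(\iv{X})$. Let $\iv{M}$ and $\iv{N}=\langle0,N^{\Delta}\rangle$ be interval matrices such that, for all realizations and all $Z$ with $|Z|\le W$,
\[
R(F_p-A_p\tilde{X}B_p-C_p\tilde{X}D_p)\in\iv{M},\qquad R(A_pZB_p+C_pZD_p)-Z\in\iv{N}.
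\]
If $\iv{H}=\iv{M}+\iv{N}\subseteq\Int(\iv{X})$, then $R$ is nonsingular and the conclusions of Theorem~\ref{thm:main} hold.
\end{prop}

\begin{proof}
Put $T(Z)=R(A_pZB_p+C_pZD_p)$ and $M=R(F_p)-T(\tilde{X})\in\iv{M}$. Inequality (\ref{eq:gap}) holds as before, and (\ref{eq:close}) is the assumption on $\iv{N}$ applied to $Z/t$. Steps 2 and 3 show that $T$ is bijective and $T^{-1}(M)\in\iv{H}$. Since $T$ is surjective, so is $R$. Thus $R$ is nonsingular, and $T(Z)=M$ is equivalent to (\ref{eq:point}) under the same substitution.
\end{proof}

In the block diagonal setting of \cite{DehHla}, the midpoint map $Z\mapsto A_p^cZB_p^c+C_p^cZD_p^c$ is triangular and nonsingular, and $R$ is its inverse. Identity (\ref{eq:split}) holds with this map in place of $Z\mapsto S\circ Z$, and its right-hand side lies in $\langle0,E\rangle$ when $|Z|\le W$. Hence interval back substitution provides a valid $\iv{M}$ from the residual, and a valid $N^\Delta$ as the magnitude of its result for $\langle0,E\rangle$.

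Proposition~\ref{prop:general} also covers division by a rounded matrix $\tilde{S}$ without zero entries, under assumption (\ref{eq:diag}). By (\ref{eq:split}), it suffices to use $\tilde{S}$ in $\iv{M}$ and to take $N^{\Delta}=(E+|S-\tilde{S}|\circ W)./|\tilde{S}|$.

\section{Numerical examples}\label{sec:examples}

Both examples are real, use $U=I$ and $V=I$, and are computed exactly.

\begin{example}
Let $J$ be the $2\times2$ matrix of ones. Consider $\iv{A}X+X\iv{D}=F$ with
\[
\iv{A}=\iv{D}=\langle\Diag(1,2),\,0.1J\rangle,\qquad F=\begin{pmatrix}2&3\\3&4\end{pmatrix}.
\]
Here $S=F$. For $\tilde{X}=J$ and $\iv{X}=\langle0,wJ\rangle$ we find $\iv{M}=\langle0,(0.4J)./S\rangle$ and $E=0.4wJ$. The test succeeds precisely when $0.2(1+w)<w$, that is, $w>1/4$. With $w=1/2$, Theorem~\ref{thm:main} shows that every $X\in\Xi$ satisfies
\[
|X-J|\le\begin{pmatrix}0.3&0.2\\0.2&0.15\end{pmatrix}.
\]
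\end{example}

\begin{example}\label{ex:counter}
Let $m=n=1$, $\iv{A}=[\frac12,\frac32]$, $\iv{B}=\iv{F}=1$ and $\iv{C}=\iv{D}=0$, so that $\Xi=[\frac23,2]$. Take $\tilde{X}=0$ and $\iv{X}=[\frac34,\frac54]$. Then $S=1$, $\iv{M}=1$ and $E=W/2$.

With $W=X^{\Delta}=\frac14$ we get $\iv{H}=[\frac78,\frac98]\subseteq\Int(\iv{X})$, although $\Xi\not\subseteq\tilde{X}+\iv{X}$. With $W=\Mag(\iv{X})=\frac54$ we get $\iv{H}=[\frac38,\frac{13}{8}]$, and the test rightly rejects $\iv{X}$. It accepts the non-symmetric interval $[-\frac12,\frac52]$, for which $\iv{H}=[-\frac14,\frac94]\supseteq\Xi$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under the diagonal midpoint assumption, the modified Krawczyk test for (\ref{eq:interval}) implies the weighted diagonal dominance condition (\ref{eq:gap}). Inspecting one largest entry then gives existence, uniqueness and the enclosure together. When the test is written with the magnitude of the trial matrix, no symmetry convention is needed. The same argument justifies the block diagonal variant.

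\end{document}
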